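# Unconditional Global Convergence of $L$-Layer Fourier Networks under $\mu$P

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Maximal Update parametrization ($\mu$P), every layer of a wide network learns features. Existing global convergence results for deep nonlinear networks in this regime are conditional: they show that training is optimal *if* it stops. We remove this condition for multilayer perceptrons of any depth with Fourier activations, such as $\phi=(\cos,\sin)$. For linearly independent unit inputs and arbitrary labels, implicit gradient descent from the Gaussian $\mu$P initialization, with any fixed step size $\eta\le1$, reaches any prescribed training loss in a number of steps independent of the width. An explicit method with an arbitrarily small look-ahead in the output layer does so in width-independent training time. If the implicit step size is doubled whenever the residual halves, the weights converge geometrically to an exact interpolator. In that case the feature Gram matrices of all layers stay uniformly positive definite, including at the limit. The proof shows that a nonzero training error forces these algorithms to expand Gaussian volume, which cannot continue for long.

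## 1 Introduction

Deep networks are trained by local methods on non-convex objectives, and they routinely fit their training data. Wide networks offer the best-developed explanation. Under the neural tangent kernel (NTK) parametrization, training stays close to a linear model and converges to a global minimum (Jacot et al., 2018). That explanation requires the hidden features to barely move.

Under $\mu$P, the features of every layer move by an amount that does not vanish with the width (Yang & Hu, 2021). Chen, Yang, Zhao & Gu (2025) showed that, at infinite width, these features are linearly independent after any finite number of steps. They deduced that if the weights become exactly constant after finitely many steps, then the error signal is zero. This leaves open that the features degenerate as time tends to infinity, that training approaches a saddle, or that the weights diverge at positive loss. We therefore ask:

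> *Can one prove that a deep nonlinear network under $\mu$P reaches zero training loss, with no assumption on its trajectory?*

We prove this for a class of activations and for two deterministic algorithms, each of which can be taken arbitrarily close to gradient flow. All layers are trained. There is no injected noise, weight decay, skip connection or restriction on the size of the labels. Our contributions are as follows.

- **Global convergence with a rate.** Implicit gradient descent with step $\eta$ has square loss at most $C(1+k\eta)^{-c\eta}$ after $k$ steps, up to a time polynomial in the width. The constants do not depend on the width. An explicit look-ahead method obeys an analogous bound, and the logistic loss is also covered (Theorem 4.5).
- **Rich features at convergence.** With a simple step size rule, the weights converge geometrically to a global minimizer. The smallest Gram eigenvalue of every layer is bounded below uniformly in both time and width (Theorem 4.7), although every layer moves by a constant amount (Proposition 4.8).
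- **A volume argument.** We prove convergence without first bounding any kernel from below along the trajectory. For Fourier activations, the trace of the Hessian is controlled by the gradient, while a constant fraction of its spectrum is at least of the order of the error signal. Both algorithms convert these two facts into volume growth.

We do not prove convergence for unmodified explicit gradient descent or gradient flow, nor for scalar activations such as tanh or SiLU. Section 6 explains where the argument stops.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The width is $n$ and the number of samples is $m$. Unless stated otherwise, the positive constants $C,c$ depend only on the depth, activation, dataset and loss. They may change from line to line. All statements concern $n\ge n_0$, where $n_0$ has the same dependence.

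## 2 Related Work

**Neural Tangent Kernel Parametrization.** Allen-Zhu et al. (2019), Du et al. (2019) and Zou et al. (2020) proved global convergence for wide deep networks by keeping the weights near initialization. Chizat et al. (2019) traced this lazy behavior to the output scaling. Tsipory et al. (2026) remove the confinement for Langevin dynamics and obtain convergence to a loss floor under the standard and NTK parametrizations. They transfer an eigenvalue bound from initialization to later times by a change of measure. Our proof of feature richness uses the same principle, with a Jacobian estimate in place of noise.

**Mean Field Analysis.** Two-layer networks have a feature-learning limit described by a Wasserstein gradient flow (Mei et al., 2018; Chizat & Bach, 2018). The noiseless optimality results of Chizat & Bach (2018) and Petit et al. (2026), and the three-layer result of Pham & Nguyen (2021), assume that the flow converges. Chen, Vanden-Eijnden & Bruna (2022) obtain an unconditional rate when a single layer is trained on linearly independent inputs or features.

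**Tensor Programs and $\mu$P.** Yang & Hu (2021) derived the $\mu$P limit for a fixed number of steps, and Bordelon & Pehlevan (2022) described it by dynamical mean field theory. Chizat et al. (2024) proved exponential convergence for deep *linear* networks. The closest nonlinear result is that of Chen et al. (2025). For general architectures, Wang (2026) proves convergence to a neighborhood of a stationary point, with iterate-dependent constants.

**Fourier Networks and Proximal Methods.** Lewandowski et al. (2024) proposed using sine and cosine in every layer to preserve trainability. Implicit gradient descent is the proximal point method (Rockafellar, 1976). Our look-ahead method uses the proximal last-layer objective of Galashov et al. (2025), whose convergence analysis is in the NTK regime. First-order methods avoid strict saddles (Lee et al., 2019), but this gives no useful time bound (Du et al., 2017) and does not exclude divergence. The use of volume growth to prove convergence from most initial conditions appears in Rantzer (2001).

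*Table 1: Global convergence results for noiseless training.*

| Work | Trained nonlinear hidden layers | Feature learning | Assumption on the trajectory |
|---|---|---|---|
| NTK analyses | any number | no | none |
| Chizat & Bach (2018) | one | yes | converges |
| Chen et al. (2022) | one | yes | none |
| Chizat et al. (2024) | none | yes | none |
| Chen et al. (2025) | any number | yes | stops in finite time |
| **This paper** (Fourier activations, proximal steps) | any number | yes | none |

## 3 Preliminaries

Let $\phi:\mathbb R\to\mathbb R^q$ be an activation, so that each neuron has $q$ outputs. A network with $L$ hidden layers has parameters $\theta=(W^1,\dots,W^{L+1})$. Here $W^1\in\mathbb R^{n\times d}$, $W^l\in\mathbb R^{n\times qn}$ for $2\le l\le L$, and $W^{L+1}=a^\top$ with $a\in\mathbb R^{qn}$. On input $x^0=\xi$ it computes
$$
z^l=W^lx^{l-1},\qquad x^l_\alpha=n^{-1/2}\phi(\sqrt n\,z^l_\alpha)\in\mathbb R^q\quad(1\le\alpha\le n),\qquad f=a^\top x^L. \tag{1}
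$$
All entries of $\theta_0$ are independent $\mathcal N(0,1/n)$. We call this law $\gamma$. All layers use the same learning rate $\eta$.

This is $\mu$P in normalized coordinates. The usual pre-activations are $\sqrt n z^l$, and the usual input, hidden and output weights are $\sqrt nW^1$, $W^l$ and $a/\sqrt n$. These weights have initial variances $1,n^{-1},n^{-2}$ and learning rates $\eta n,\eta,\eta/n$.

A subscript $i$ denotes evaluation at the training input $\xi_i$. Write $f(\theta)\in\mathbb R^m$ for the outputs on the training set. For a loss $\mathcal L:\mathbb R^m\to[0,\infty)$, the training loss and the error signal are
$$R(\theta)=\mathcal L(f(\theta)),\qquad \chi(\theta)=\nabla\mathcal L(f(\theta)).$$
We measure feature richness by $\lambda_*(\theta)$, the smallest eigenvalue among the $2L$ Gram matrices $(\langle z^l_i,z^l_j\rangle)_{i,j}$ and $(\langle x^l_i,x^l_j\rangle)_{i,j}$, $1\le l\le L$.

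**Definition 3.1 (Implicit gradient descent).** A trajectory with step sizes $\eta_k>0$ is any sequence satisfying
$$
\theta_k=\theta_{k-1}-\eta_k\nabla R(\theta_k),\qquad I+\eta_k\nabla^2R(\theta_k)\succeq0,\qquad R(\theta_k)+\frac{|\theta_k-\theta_{k-1}|^2}{2\eta_k}\le R(\theta_{k-1}). \tag{2}
$$

These conditions hold at every *local* minimizer of $R(\theta)+|\theta-\theta_{k-1}|^2/2\eta_k$ whose value is no larger than the value at $\theta_{k-1}$. Such a point always exists. Our results hold for all choices simultaneously, so they do not rely on solving this subproblem globally.

**Definition 3.2 (Look-ahead gradient descent).** For $\rho\in(0,1]$, let
$$
R_\rho(\theta)=\min_{a'}\Big\{R(W^1,\dots,W^L,a')+\frac{|a'-a|^2}{2\rho}\Big\},
$$
and let $\hat\theta$ be $\theta$ with $a$ replaced by the minimizer $\hat a$. The update is
$$\theta_{k+1}=\theta_k-\eta\nabla R(\hat\theta_k)=\theta_k-\eta\nabla R_\rho(\theta_k).$$

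For the square loss, $\hat a=a-\rho X(I+\rho X^\top X)^{-1}(f-y)$, where $X=[x^L_1,\dots,x^L_m]$. A step then costs one backpropagation and one $m\times m$ linear solve. The functions $R_\rho$ and $R$ have exactly the same critical points.

## 4 Main Results

We first state the conditions on the data, the activation and the loss.

**Assumption 4.1.** The inputs $\xi_1,\dots,\xi_m\in\mathbb R^d$ are linearly independent unit vectors.

This holds for generic normalized data when $m\le d$. Any set of distinct inputs, in any dimension, satisfies it after a fixed Fourier embedding (Appendix F).

**Definition 4.2 (Fourier activation).** A map $\phi:\mathbb R\to\mathbb R^q$ is a *Fourier activation* if there are a matrix $\Omega$ and constants $\mu,\nu>0$ such that
$$\phi''=-\Omega\phi,\qquad |\phi|^2\equiv\mu,\qquad |\phi'|^2\equiv\nu .$$

The basic example is $\phi=(\cos,\sin)$. Every nonconstant trigonometric polynomial gives another example when it is applied at a uniform grid of fixed biases (Appendix F).

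**Assumption 4.3.** The activation is a Fourier activation. The loss $\mathcal L$ is nonnegative, convex and $C^2$, with bounded Hessian.

This includes the square loss $\frac12|f-y|^2$ for any $y\in\mathbb R^m$, and the logistic loss $\sum_i\log(1+e^{-y_if_i})$ for $y_i=\pm1$.

**Remark 4.4.** Bad critical points lie within a width-independent distance of the initialization. For the square loss, set $W^1=0$, so that all inputs have the same feature $x^L$. Set $a=\bar y\,x^L/\mu$, where $\bar y$ is the mean label. Since $\langle\phi,\phi'\rangle=0$, the gradient vanishes, and the loss is $\frac12\sum_i(y_i-\bar y)^2$.

**Theorem 4.5 (Global convergence).** Under Assumptions 4.1 and 4.3, there are $C,c,\delta>0$, independent of $n,\eta,\rho$, with the following property. Run either

1. implicit gradient descent with a constant step $\eta\in(0,1]$, in which case set $\rho=\eta$; or
2. look-ahead gradient descent with $\rho\in(0,1]$ and $0<\eta\le1/n$.

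With probability at least $1-e^{-cn}$, every trajectory satisfies, for all $k$ with $k\eta\le n^\delta$,
$$
\min_{j\le k}|\chi(\theta_j)|^2\le\frac{C}{\rho\log(2+k\eta)}. \tag{3}
$$
For the logistic loss, $R(\theta_k)\le C(\rho\log(2+k\eta))^{-1/2}$. For the square loss,
$$
R(\theta_k)\le C(1+k\eta)^{-c\rho}. \tag{4}
$$
The same bounds hold for the gradient flow $\dot\theta=-\nabla R_\rho(\theta)$, with $t$ in place of $k\eta$.

Taking the width to infinity first, and applying the Borel–Cantelli lemma, gives the following.

**Corollary 4.6.** Fix any depth, any labels and any $\eta\in(0,1]$. Under the same assumptions, implicit gradient descent on the square or logistic loss satisfies
$$\lim_{k\to\infty}\ \limsup_{n\to\infty}R(\theta_k)=0\qquad\text{almost surely.}$$

We next obtain exact interpolation at finite width. Let $r_k=f(\theta_k)-y$, and double the step each time the residual halves:
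$$
\eta_k=\eta\,2^{\lfloor\log_2(|r_0|/|r_{k-1}|)\rfloor}. \tag{5}
$$
If the residual reaches zero, keep the weights constant. This rule ensures $\eta_k|r_{k-1}|\le\eta|r_0|$. It parallels residual-proportional damping in the Levenberg–Marquardt method (Fan & Yuan, 2005).

**Theorem 4.7 (Interpolation with rich features).** Under Assumptions 4.1 and 4.3, take the square loss with $y\ne0$ and fix $\eta\in(0,1]$. There are $C,c,\lambda,n_0>0$, which may depend on $\eta$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$. Every implicit trajectory with step sizes (5) satisfies
$$
\sum_{k\ge1}|\theta_k-\theta_{k-1}|\le C,\qquad |r_k|\le C2^{-k},\qquad \lambda_*(\theta_k)\ge\lambda\quad\text{for all }k\ge0.
$$
In particular, $\theta_k$ converges to a point $\theta_\infty$ with $R(\theta_\infty)=0$ and $\lambda_*(\theta_\infty)\ge\lambda$.

Finally, these trajectories are not lazy. Note that $|x^l_i|^2=\mu$ at all times.

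**Proposition 4.8 (Feature learning).** Suppose in addition that $\nabla\mathcal L(0)\neq0$. There are $t_0,c>0$ such that, for $\eta,\rho\le t_0$ and $k=\lceil t_0/\eta\rceil$, each of the discrete algorithms above satisfies
$$\max_i|x_i^l(\theta_k)-x_i^l(\theta_0)|\ge c\qquad\text{for every }1\le l\le L,$$
with probability tending to one as $n\to\infty$.

## 5 Key Techniques and Analysis

This section outlines the argument. Complete proofs are in the appendices.

### 5.1 Technical Challenges

1. **Asymptotic degeneracy.** A Gram matrix can be positive definite at every step and still tend to a singular matrix. By Remark 4.4, a constant bound on the distance travelled does not by itself exclude this.
2. **Unbounded trajectories.** Let $S_k=\sum_{j\le k}|\theta_j-\theta_{j-1}|$ be the path length and let $t=k\eta$. Descent gives only $S_k^2=o(t)$. Derivatives of a deep network grow like high powers of $S_k$, so we need an estimate that loses only $S_k^2$, whatever the depth.

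### 5.2 The Hessian View

Let $H=\nabla^2R$. Its trace is typically of order $n$, because each neuron contributes a term containing $\phi''$. That term is weighted by the squared norm of the gradient of the neuron's pre-activation.

Since $|\phi|$ and $|\phi'|$ are constant, these weights are asymptotically equal for all neurons of a layer and for all samples. The identity $\phi''=-\Omega\phi$ then turns second derivatives into first derivatives:
$$
\frac1n\operatorname{tr}H=-\sum_{l=1}^L\kappa_l\,\langle\nabla_{W^{l+1}}R,\,W^{l+1}\Omega\rangle+o(1). \tag{6}
$$
Here the $\kappa_l$ are constants and $\Omega$ acts on each neuron's block. The right side is at most $C(1+S_k)|\nabla R|+o(1)$.

At the same time, the block of $H$ coupling the first and last layers has $cn$ singular values of size at least $c|\chi|$. This property comes from the random initial matrices. It survives every weight change of norm at most $n^\delta$.

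### 5.3 From Volume Growth to Convergence

An implicit step multiplies volume by $\det(I+\eta H)^{-1}$. For small $\eta H$,
$$-\log\det(I+\eta H)\approx-\eta\operatorname{tr}H+\tfrac12\eta^2\|H\|_F^2 .$$
By (6), the first term sums to at least $-Cn(1+S_k)^2$. The change in the logarithm of the Gaussian density has the same lower bound. The second term adds at least $cn\eta^2|\chi|^2$ at every step.

Since total Gaussian mass is one, all but an exponentially small fraction of initial points must satisfy
$$
\eta^2\sum_{j\le k}|\chi(\theta_j)|^2\le C(1+S_k)^2 . \tag{7}
$$
A persistent error would make the left side linear in $t$, while the right side is $o(t)$.

### 5.4 From Convergence to Non-degeneracy

Under rule (5), the analogue of (7) bounds the total path length. The law of $\theta_k$, restricted to a high-probability event, is then at most $e^{Cn}\gamma$. For any $A$, the set $\{\lambda_*<\lambda\}$ has Gaussian measure at most $e^{-An}$ once $\lambda$ is small enough. Training therefore avoids this set until the residual is so small that a local argument finishes the proof.

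## 6 Conclusion and Future Work

Deep Fourier networks under $\mu$P can be trained to zero loss by deterministic local methods, at width-independent rates, while every layer learns and remains non-degenerate.

The main remaining question is whether $\rho$ can be set to zero. The second-order volume term vanishes for gradient flow and has the opposite sign for explicit gradient descent, so those cases need another idea. Scalar activations such as tanh do not satisfy (6). We have also not optimized the dependence on the dataset or the depth, and the constants may be very large.

## Appendix A: Structure of the Hessian

Let $D^l=\partial x^l/\partial z^l\in\mathbb R^{qn\times n}$. It is block diagonal, and its blocks are vectors in $\mathbb R^q$ of norm $\sqrt\nu$. We call any matrix of this form a *gate*. Every gate satisfies $D^\top D=\nu I$.

The backward pass is
$$g^{L+1}=1,\qquad b^l=W^{l+1\top}g^{l+1},\qquad g^l=D^{l\top}b^l.$$
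The gradient $\nabla_{W^l}R=\sum_i\chi_ig_i^lx_i^{l-1\top}$ has rank at most $m$. Hence, for every matrix $A$ of the same shape,
$$
|\langle\nabla_{W^l}R,A\rangle|\le\sqrt m\,\|A\|\,|\nabla R|. \tag{8}
$$

Put $M^{p,p}=I$ and $M^{l,p}=W^lD^{l-1}M^{l-1,p}$ for $p<l\le L$. Write $\bar M^{l,p}$ for the same product with the initial weights $W_0^j$ in place of $W^j$, and with the same gates.

**Lemma A.1.** There is a closed set $\mathcal G$ with $\gamma(\mathcal G)\ge1-e^{-cn}$ on which $\|W_0^l\|\le C$ for all $l\le L+1$ and, simultaneously for all choices of gates,
$$
\big|\operatorname{diag}(\bar M^{l,p}\bar M^{l,p\top})-\nu^{l-p}\mathbf 1\big|\le C\log n\qquad(1\le p\le l\le L). \tag{9}
$$

*Proof.* The norm bounds are the standard estimate for Gaussian matrices. We also use the Hanson–Wright inequality (Vershynin, 2018): for a standard Gaussian vector $Z$ and a symmetric matrix $Q$,
$$\mathbb P(|Z^\top QZ-\operatorname{tr}Q|>u)\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\}\big).$$

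We induct on $l$. The case $l=p$ is trivial. Condition on lower layers that satisfy the claims, and put
$$W=W_0^l,\qquad A=D^{l-1}\bar M^{l-1,p}\bar M^{l-1,p\top}D^{l-1\top}.$$
Then $\|A\|\le C$. By induction, $|\operatorname{tr}A/n-\nu^{l-p}|\le Cn^{-1/2}\log n$. It therefore suffices to bound the norm of
$$w=\operatorname{diag}(WAW^\top)-(\operatorname{tr}A/n)\mathbf 1.$$

Fix the gates and a unit vector $s\in\mathbb R^n$. Then $\langle s,w\rangle$ is a centered Gaussian quadratic form with $Q=n^{-1}\operatorname{diag}(s)\otimes A$. Both $\|Q\|_F^2$ and $\|Q\|$ are at most $C/n$. Thus $\mathbb P(|\langle s,w\rangle|>u)\le2e^{-cnu}$ for $u\ge1$.

The vector $s$ and the gates have $O(n)$ bounded coordinates in total. They admit a $1/n$-net, in Euclidean and operator norm respectively, of size $e^{Cn\log n}$. Take a union bound with $u$ a large multiple of $\log n$. On $\{\|W\|\le C\}$, passing to the net changes $\langle s,w\rangle$ by at most $Cn^{-1/2}$. This proves (9). ∎

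Uniformity lets us apply (9) to the gates produced by training. Below, $H_{a\cdot}$ denotes the rows of $H=\nabla^2R(\theta)$ indexed by $a$. Its sub-blocks with columns indexed by $a$ and by $W^1$ are $H_{aa}$ and $H_{a1}$.

**Lemma A.2.** There is $\delta\in(0,1/3]$ with the following properties.

(a) If $\max_l\|W^l\|\le n^{2\delta}$, then
$$|\nabla R|\le n^{1/10},\qquad \|H_{a\cdot}\|\le n^{1/10},\qquad \|H\|_F\le n^{3/5},\qquad 0\preceq H_{aa}\preceq CI.$$

(b) If $\theta_0\in\mathcal G$ and $|\theta-\theta_0|\le n^\delta$, then
$$|\operatorname{tr}H|\le Cn(1+|\theta-\theta_0|)\,|\nabla R|+n^{2/3}.$$

(c) Under the hypotheses of (b), there is a matrix $\bar H$ with $\|H_{a1}-\bar H\|_F\le n^{1/10}$ that has at least $cn$ singular values of size at least $c|\chi|$.

*Proof.* Put $B=n^{2\delta}$. In all three parts, every weight matrix has norm at most $B$. The errors below are bounded by powers $B^C$ whose exponents do not depend on $\delta$. We choose $\delta$ so small that all these powers are at most $n^{1/10}$.

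For one input, let $J^l=\partial z^l/\partial\theta$. For a direction $v=(V^1,\dots,V^{L+1})$,
$$
J^lv=\sum_{p\le l}M^{l,p}V^px^{p-1},\qquad J^lJ^{l\top}=\sum_{p\le l}|x^{p-1}|^2M^{l,p}M^{l,p\top}. \tag{10}
$$
The quantities $\|J^l\|$, $|b^l|$, $|g^l|$, $|\chi|$ and $|\nabla R|$ are at most $B^C$. Since $\partial^2x^l_\alpha/\partial(z^l_\alpha)^2=-n\Omega x^l_\alpha$, the chain rule gives
$$
\nabla^2f[v,v]=\sum_{l=1}^L\Big(2\langle V^{l+1\top}g^{l+1},D^lJ^lv\rangle-n\sum_\alpha\beta^l_\alpha\,(J^lv)_\alpha^2\Big),\qquad \beta^l_\alpha=\langle b^l_\alpha,\Omega x^l_\alpha\rangle. \tag{11}
$$
Because $|x^l_\alpha|^2=\mu/n$, we have $|\beta^l|\le n^{-1/2}B^C$. Moreover,
$$H=\sum_i\chi_i\nabla^2f_i+G,\qquad G=(\partial_\theta f)^\top\nabla^2\mathcal L\,(\partial_\theta f)\succeq0,\qquad \operatorname{tr}G\le B^C.$$

*Part (a).* Each first term in (11) is a quadratic form of rank at most $2n$ and norm at most $B^C$. Each second term has Frobenius norm at most $n\|J^l\|^2|\beta^l|$. Hence $\|H\|_F\le\sqrt nB^C$.

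Differentiating $\nabla_aR=\sum_i\chi_ix_i^L$ gives $H_{a\cdot}=\sum_i\chi_iD_i^LJ_i^L+G_{a\cdot}$ and $H_{aa}=X\nabla^2\mathcal LX^\top$. Since $\|X\|^2\le m\mu$, the remaining bounds follow.

*Part (b).* The first term in (11) pairs $V^{l+1}$ with $V^1,\dots,V^l$, so it has zero trace. Thus
$$\operatorname{tr}\nabla^2f=-n\sum_l\langle\beta^l,\operatorname{diag}(J^lJ^{l\top})\rangle .$$
Replacing one weight matrix at a time gives $\|M^{l,p}-\bar M^{l,p}\|_F\le B^C$. Together with (9) and (10), this yields
$$
|\operatorname{diag}(J^lJ^{l\top})-\kappa_l\mathbf 1|\le B^C\log n,\qquad \kappa_l=\nu^{l-1}+\mu\sum_{p=2}^l\nu^{l-p}.
$$
The constant $\kappa_l$ is the same for all samples, because $|\xi_i|=1$. Also,
$$
\sum_i\chi_i\sum_\alpha\beta^l_{i,\alpha}=\sum_i\chi_i\,g_i^{l+1\top}W^{l+1}\Omega x_i^l=\langle\nabla_{W^{l+1}}R,\,W^{l+1}\Omega\rangle .
$$
This proves (6), with an error in $\operatorname{tr}H$ of at most $\sqrt nB^C\log n\le n^{2/3}$. Now apply (8), using $\|W^{l+1}\|\le C+|\theta-\theta_0|$.

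*Part (c).* Put $P_i=D_i^LM_i^{L,1}$ and $\bar P_i=D_i^L\bar M_i^{L,1}$. Then
$$H_{a1}V=\sum_i\chi_iP_iV\xi_i+G_{a1}V.$$
Define $\bar HV=\sum_i\chi_i\bar P_iV\xi_i$. We have $\|H_{a1}-\bar H\|_F\le B^C$ and $\|\bar H\|\le C|\chi|$.

Let $\lambda_0>0$ be the least eigenvalue of the input Gram matrix. By (9), $\|\bar P_i\|_F^2=n(\nu^L+o(1))$. Therefore
$$
\|\bar H\|_F^2=\sum_{\alpha,\alpha'}\Big|\sum_i\chi_i(\bar P_i)_{\alpha\alpha'}\xi_i\Big|^2\ge\lambda_0\sum_i\chi_i^2\|\bar P_i\|_F^2\ge cn|\chi|^2 .
$$
There are at most $qn$ singular values, each at most $C|\chi|$. The claim follows. ∎

## Appendix B: The Volume Inequality

### B.1 Descent

Set $E_k=R(\theta_k)$ for the implicit method and $E_k=R_\rho(\theta_k)$ for the look-ahead method. For the latter we always take $\eta_j=\eta\le1/n$.

**Lemma B.1.** Let $\theta_0\in\mathcal G$ and $t=\sum_{j\le k}\eta_j\le n^\delta$. Both methods satisfy, for $1\le j\le k$,
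$$
|\theta_j-\theta_{j-1}|^2\le2\eta_j(E_{j-1}-E_j),\qquad S_k\le C\sqrt t,\qquad E_j\le R(\theta_j)\le CE_j\le C. \tag{12}
$$
For the look-ahead method, the iterates lie in the convex set $\mathcal K=\{\max_l\|W^l\|\le n^\delta\}$, and the update map is injective on $\mathcal K$.

*Proof.* On $\mathcal G$ we have $E_0\le C$. For the implicit method, (12) follows from (2) and Cauchy–Schwarz.

For the look-ahead method, the inner problem is strongly convex, and its solution satisfies $\hat a=a-\rho\nabla_aR(\hat\theta)$. The implicit function theorem gives $\nabla R_\rho(\theta)=\nabla R(\hat\theta)$ and
$$
\nabla^2R_\rho(\theta)=H-\rho H_{a\cdot}^\top(I+\rho H_{aa})^{-1}H_{a\cdot},\qquad H=\nabla^2R(\hat\theta). \tag{13}
$$
Also $f(\theta)-f(\hat\theta)=\rho X^\top X\chi(\hat\theta)$. A nonnegative function with bounded Hessian satisfies $|\nabla\mathcal L|^2\le C\mathcal L$. It follows that
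$$
|\chi(\theta)|\le C|\chi(\hat\theta)|,\qquad R_\rho\le R\le CR_\rho,\qquad |\hat\theta-\theta|^2\le2\rho R_\rho(\theta). \tag{14}
$$

Since $R(\theta)\le C(1+|a|)^2$, Lemma A.2(a) applies to $\hat\theta$ whenever $\theta\in\mathcal K$. By (13), $\|\nabla^2R_\rho\|_F\le2n^{7/10}$ on $\mathcal K$. Hence $\eta\nabla R_\rho$ is $\frac12$-Lipschitz there. This proves injectivity. It also proves the first inequality in (12) for every step with both endpoints in $\mathcal K$.

A step starting in $\mathcal K$ has length at most $\eta n^{1/10}\le1$. By induction, every iterate is within $Cn^{\delta/2}+1$ of $\theta_0$, and so belongs to $\mathcal K$. The rest of (12) follows from Cauchy–Schwarz and (14). ∎

### B.2 Change of Measure

For a small constant $c_1>0$, define the *gain* of a trajectory by
$$
\Gamma_k=c_1\sum_{j=1}^k\min\{\eta_j^2|\chi(\theta_j)|^2,1\}\quad\text{(implicit)},\qquad
\Gamma_k=c_1\rho\eta\sum_{j=0}^{k-1}|\chi(\theta_j)|^2\quad\text{(look-ahead)}.
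$$

**Lemma B.2.** There are $c_1,C_1>0$ with the following property. Fix $k$, deterministic step sizes with $\sum_{j\le k}\eta_j\le n^\delta$, a Borel set $\mathcal A$, and $s\in\mathbb R$. The probability that $\theta_0\in\mathcal G$ and that some trajectory from $\theta_0$ satisfies
$$\theta_k\in\mathcal A\qquad\text{and}\qquad C_1(1+S_k)^2-\Gamma_k\le s$$
is at most $e^{ns}\gamma(\mathcal A)$.

*Proof.* Let $\pi(\theta)\propto e^{-n|\theta|^2/2}$ be the density of $\gamma$. We use the area formula (Federer, 1969, §3.2) in the following form. For a $C^1$ map $T$ of parameter space and a Borel set $Z$, the set $T(Z)$ is Lebesgue measurable and
$$
\gamma(T(Z))\le\int_Z\pi(T\theta)\,|\det DT(\theta)|\,d\theta. \tag{15}
$$
Equality holds if $T$ is injective on $Z$.

**Step 1: the Gaussian density.** Every increment is a multiple of a gradient of $R$. Applying (8) with $A=W_0^l$ to each increment gives
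$$
|\theta_k|^2-|\theta_0|^2=2\langle\theta_0,\theta_k-\theta_0\rangle+|\theta_k-\theta_0|^2\le CS_k+S_k^2. \tag{16}
$$
By (12) and (14), Lemma A.2 applies at every iterate and every look-ahead point.

**Step 2: one implicit step.** Let $H=\nabla^2R(\theta_j)$ and $\chi=\chi(\theta_j)$. We claim that
$$
\log\det(I+\eta_jH)\le Cn(1+S_k)|\theta_j-\theta_{j-1}|-cn\min\{\eta_j^2|\chi|^2,1\}+2\eta_jn^{2/3}. \tag{17}
$$
This is trivial if the determinant is zero. By (2), we may therefore assume $I+\eta_jH\succ0$.

Put $\psi(u)=u-\log(1+u)$, so that
$$\log\det(I+\eta_jH)=\eta_j\operatorname{tr}H-\operatorname{tr}\psi(\eta_jH).$$
The function $\psi$ is convex and nonnegative on $(-1,\infty)$, and $\psi(u)\ge\psi(|u|)$. On $[0,\infty)$ it is increasing, 1-Lipschitz and at least $\frac14\min\{u^2,1\}$.

Take the singular vector pairs $(u_p,v_p)$ of $\bar H$ with singular values $\bar s_p\ge c|\chi|$. There are at least $cn$ of them. View $u_p$ as a direction in $a$ and $v_p$ as a direction in $W^1$, and put $s_p=u_p^\top Hv_p$. Then
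$$\sum_p|s_p-\bar s_p|\le\sqrt{qn}\,\|H_{a1}-\bar H\|_F\le n^{2/3}.$$

The quadratic form of $H$ takes values differing by $2s_p$ at the two vectors $(u_p\pm v_p)/\sqrt2$. One of these vectors, say $w_p$, therefore satisfies $|w_p^\top Hw_p|\ge|s_p|$. The $w_p$ are orthonormal. By Jensen's inequality for their spectral measures,
$$
\operatorname{tr}\psi(\eta_jH)\ge\sum_p\psi(\eta_jw_p^\top Hw_p)\ge\sum_p\psi(\eta_j|s_p|)\ge cn\min\{\eta_j^2|\chi|^2,1\}-\eta_jn^{2/3}.
$$
Lemma A.2(b) and the identity $\eta_j|\nabla R(\theta_j)|=|\theta_j-\theta_{j-1}|$ now give (17).

**Step 3: implicit trajectories.** The last point of a trajectory determines all earlier points, since $\theta_{j-1}=\theta_j+\eta_j\nabla R(\theta_j)$. Let $T$ be the resulting $C^1$ map $\theta_k\mapsto\theta_0$.

Let $Z\subseteq\mathcal A$ be the Borel set of endpoints of trajectories that satisfy the conditions of the lemma. The event in question is $T(Z)$. Sum (17) over $j$, and use (16) and $\sum_j\eta_j\le n^{1/3}$. On $Z$ we obtain
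$$
\frac{\pi(\theta_0)}{\pi(\theta_k)}\,|\det DT(\theta_k)|\le e^{n(C_1(1+S_k)^2-\Gamma_k)}\le e^{ns}.
$$
By (15), $\gamma(T(Z))\le e^{ns}\gamma(\mathcal A)$.

**Step 4: look-ahead trajectories.** Let $H=\nabla^2R(\hat\theta_j)$. By (13), (14) and Lemma A.2(a,c),
$$
\operatorname{tr}\nabla^2R_\rho(\theta_j)\le\operatorname{tr}H-c\rho\|H_{a1}\|_F^2\le\operatorname{tr}H-c\rho n|\chi(\theta_j)|^2+Cn^{1/5}.
$$
We have $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$, and $\eta^2\|\nabla^2R_\rho\|_F^2\le4\eta n^{2/5}$. With Lemma A.2(b), this gives
$$
\log\det(I-\eta\nabla^2R_\rho(\theta_j))\ge-Cn(1+S_k)|\theta_{j+1}-\theta_j|+c\rho\eta n|\chi(\theta_j)|^2-2\eta n^{2/3}.
$$

Now let $Z$ be the set of initial points in the event, and let $T$ be the map $\theta_0\mapsto\theta_k$. By Lemma B.1, $T$ is injective on $Z$. Summing the last display and using (16) shows that $\pi(T\theta)|\det DT(\theta)|\ge e^{-ns}\pi(\theta)$ on $Z$. Equality in (15) gives
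$$\gamma(\mathcal A)\ge\gamma(T(Z))\ge e^{-ns}\gamma(Z).\qquad∎$$

Take $\mathcal A$ to be the whole space and $s=-1$. For each fixed list of step sizes, outside an event of probability $e^{-n}$, every trajectory starting in $\mathcal G$ satisfies
$$
\Gamma_k\le(C_1+1)(1+S_k)^2. \tag{18}
$$

## Appendix C: Proof of Theorem 4.5

The next lemma is a quantitative form of the estimate $S_k^2=o(t)$.

**Lemma C.1.** Let $e_0\ge\dots\ge e_I\ge0$ and $h_0,\dots,h_I\ge0$ satisfy
$$h_{i+1}\le h_i+\sqrt{2^{i+1}(e_i-e_{i+1})}.$$
Put $u_i=2^{-i}h_i^2$ and $V_i=u_i+3e_i$. Then $V_{i+1}\le V_i-u_i/4$ for $i<I$, and $\sum_{i\le I}u_i\le4V_0$.

*Proof.* We have $\sqrt{u_{i+1}}\le\sqrt{u_i/2}+\sqrt{e_i-e_{i+1}}$. The inequality $(x+y)^2\le\frac32x^2+3y^2$ gives
$$u_{i+1}\le\tfrac34u_i+3(e_i-e_{i+1}),$$
which is the first claim. Summing it and using $u_I\le V_I$ gives the second. ∎

*Proof of Theorem 4.5.* Put $k_i=2^i\lceil1/\eta\rceil$, so that $2^i\le\eta k_i\le2^{i+1}$. There are $O(\log n)$ indices with $\eta k_i\le n^\delta$. With probability at least $1-e^{-cn}$, we have $\theta_0\in\mathcal G$ and (18) holds at all these $k_i$.

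Set $h_i=1+S_{k_i}$ and $e_i=2E_{k_i}$. By (12) and Cauchy–Schwarz, Lemma C.1 applies, with $V_0\le C$. Along the trajectory, $|\chi|^2\le CR\le C$. For either method it follows that
$$\Gamma_k\ge c\rho\,k\eta\min_{j\le k}|\chi(\theta_j)|^2.$$
Thus (18) gives
$$
\rho\min_{j\le k_i}|\chi(\theta_j)|^2\le Cu_i. \tag{19}
$$

All claims are trivial for $k<k_0$. Otherwise let $I$ be the largest index with $k_I\le k$. Some $i\le I$ has $u_i\le C/(I+1)$. Since $I+1\ge c\log(2+k\eta)$, this proves (3).

For the logistic loss, $\mathcal L\le C|\nabla\mathcal L|$ on each sublevel set. By (12), $R(\theta_k)\le CR(\theta_j)\le C|\chi(\theta_j)|$ for every $j\le k$. The stated bound follows from (3).

For the square loss, $|\chi(\theta_j)|^2=2R(\theta_j)\ge e_i$ whenever $j\le k_i$. Hence (19) gives $V_i\le Cu_i/\rho$. Lemma C.1 then gives $V_{i+1}\le(1-c\rho)V_i$. Therefore
$$R(\theta_k)\le CV_I\le Ce^{-c\rho I},$$
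which is (4).

Finally, fix $n$ and $\rho$, and let $\eta\to0$ along a sequence. The look-ahead iterates are Euler approximations to the gradient flow of the nonnegative $C^2$ function $R_\rho$. They converge to it uniformly on bounded time intervals. By the reverse Fatou lemma, with probability at least $1-e^{-cn}$ the bounds hold for infinitely many $\eta$ in the sequence. They then pass to the limit. ∎

## Appendix D: Proof of Theorem 4.7

**Lemma D.1.** For every $A>0$ there is $\lambda>0$, independent of $n$, such that $\gamma\{\lambda_*<2\lambda\}\le e^{-An}$ for all large $n$.

*Proof.* We proceed layer by layer. Condition on the layers below $l$, and suppose that the Gram matrix $\Sigma$ of the $x_i^{l-1}$ satisfies $\Sigma\succeq\lambda'I$ for a constant $\lambda'>0$. For $l=1$ this is Assumption 4.1. We always have $\Sigma\preceq CI$. The vectors $(\sqrt nz^l_{i,\alpha})_{i\le m}$, for $1\le\alpha\le n$, are independent $\mathcal N(0,\Sigma)$.

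Let $\sigma$ be either the identity or a nonconstant coordinate of $\phi$. It is real analytic, since $\phi$ solves a linear differential equation with constant coefficients. Its range contains an interval. Hence $\det[\sigma(h_{\alpha i})]_{\alpha,i\le m}$ is a nonzero analytic function of its $m^2$ arguments, and it vanishes only on a null set.

The Gaussian densities with $\lambda'I\preceq\Sigma\preceq CI$ have a common integrable upper bound. So, uniformly in $\Sigma$, the $m\times m$ matrix $[\sigma(\sqrt nz^l_{i,\alpha})]$ formed from any $m$ neurons has least singular value below $\varepsilon$ with probability at most $p(\varepsilon)$. Here $p(\varepsilon)\to0$ as $\varepsilon\to0$.

Form $N=\lfloor n/m\rfloor$ disjoint groups of $m$ neurons. The probability that at least half of them have least singular value below $\varepsilon$ is at most $2^Np(\varepsilon)^{N/2}$. For a small constant $\varepsilon$, this is at most $e^{-An}/(2L)$. Outside this event, the corresponding Gram matrix is at least
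$$\frac{N\varepsilon^2}{2n}I\succeq\frac{\varepsilon^2}{4m}I.$$
Use both choices of $\sigma$ in each layer and take a union bound. ∎

*Proof of Theorem 4.7.* In this proof, constants may depend on $\eta$. Each $f_i(\theta_0)$ has law $\mathcal N(0,\mu/n)$. With probability at least $1-e^{-cn}$, we therefore have $\theta_0\in\mathcal G$ and $|y|/2\le|r_0|\le2|y|$.

By (2), $|r_k|$ is nonincreasing. By (5), $c\le\eta_k|r_{k-1}|\le C$. Hence
$$
|\theta_k-\theta_{k-1}|^2\le\eta_k(|r_{k-1}|^2-|r_k|^2)\le C_2(|r_{k-1}|-|r_k|). \tag{20}
$$

Fix $\varepsilon\in(0,|y|/2)$ and an integer $K$, both independent of $n$ and chosen in Step 3. Call $k$ *early* if $k=0$, or if $k\le K$ and $|r_{k-1}|\ge\varepsilon$. The lists $(\eta_1,\dots,\eta_k)$ with $k$ early belong to a finite set independent of $n$. Each has total time at most $n^\delta$ for large $n$. We may thus apply Lemma B.2 to all of them by a union bound. In particular, we may assume (18) at every early $k$.

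**Step 1: bounded length.** Call step $k$ *fast* if $|r_k|\le|r_{k-1}|/2$, and *slow* otherwise. By (20) and a geometric series, the fast steps have total length at most $C$. Every slow step contributes at least $c$ to the gain.

Suppose there are at least $2^i$ early slow steps. Let $h_i$ be one plus the total length of the first $2^i$ of them. Let $e_i$ be $C_2$ times the residual norm just after the last of these. By (20) and Cauchy–Schwarz, Lemma C.1 applies, with $V_0\le C$.

Inequality (18) gives $2^i\le Ch_i^2$, that is, $u_i\ge c$. Since $\sum_iu_i\le C$, the number of early slow steps is at most a constant $N_0$. Consequently $S_k\le\bar S$ for all early $k$. The constants $N_0$ and $\bar S$ do not depend on $K$ or $\varepsilon$.

**Step 2: rich features.** Apply Lemma D.1 with $A=C_1(1+\bar S)^2+1$. Then apply Lemma B.2 with $\mathcal A=\{\lambda_*<2\lambda\}$ and $s=A-1$. Outside an event of probability $O(e^{-n})$, we have $\lambda_*(\theta_k)\ge2\lambda$ at every early $k$.

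On a set where the weight matrices have bounded operator norms, the Gram matrices are Lipschitz in $\theta$, uniformly in $n$, by (10). So there is $\tau>0$ such that $\lambda_*\ge\lambda$ within distance $\tau$ of every early iterate. Neither $\lambda$ nor $\tau$ depends on $K$ or $\varepsilon$.

**Step 3: convergence.** Choose $\varepsilon$ so small that $4\sqrt{C_2\varepsilon}\le\tau$ and that $\eta_k\ge3/\lambda$ whenever $|r_{k-1}|<\varepsilon$. Then choose
$$K>N_0+\log_2(2|y|/\varepsilon).$$
If $|r_K|\ge\varepsilon$, then all of the first $K$ steps are early and at least $K-N_0$ of them are fast, a contradiction. So the first index $k_*$ with $|r_{k_*}|<\varepsilon$ is early.

We show by induction that every later step is fast. Suppose steps $k_*+1,\dots,k-1$ are fast. By (20),
$$|\theta_k-\theta_{k_*}|\le\sum_{j\ge0}\sqrt{C_2\varepsilon2^{-j}}\le\tau.$$
Thus $\lambda_*(\theta_k)\ge\lambda$, and $|\nabla R(\theta_k)|^2\ge|\nabla_aR(\theta_k)|^2\ge\lambda|r_k|^2$. By (2),
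$$|r_{k-1}|^2-|r_k|^2\ge\eta_k|\nabla R(\theta_k)|^2\ge3|r_k|^2.$$
So step $k$ is fast as well.

The total length is therefore at most $\bar S+\tau$, and $|r_k|\le2^{N_0-k}|r_0|$. The bound $\lambda_*\ge\lambda$ holds at every iterate and, by continuity, at the limit. ∎

## Appendix E: Proof of Proposition 4.8

**Step 1: initialization.** Condition on hidden weights that satisfy the bounds of Lemma A.1. Each $b_i^l$ is a linear function of $a_0\sim\mathcal N(0,I/n)$, with operator norm at most $C$.

The quantity $(n\sum_\alpha|b^l_{i,\alpha}|^4)^{1/4}$ has bounded fourth moment and is $Cn^{1/4}$-Lipschitz in $a_0$. By the Gaussian Poincaré inequality, its variance is $O(n^{-1/2})$. Also, $|g_i^1|^2=|P_i^\top a_0|^2$ has mean $\nu^L+o(1)$ and variance $O(1/n)$. Finally, $\chi(\theta_0)\to\nabla\mathcal L(0)\ne0$ in probability.

Hence, with probability tending to one, $\theta_0\in\mathcal G$ and
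$$
n\sum_\alpha|b_{i,\alpha}^l(\theta_0)|^4\le C,\qquad \|\nabla_{W^1}R(\theta_0)\|_F^2\ge\lambda_0\sum_i\chi_i^2|g_i^1|^2\ge c. \tag{21}
$$

**Step 2: continuity of gradients.** Define
$$F_l(\theta)=\sum_i\chi_i(\theta_0)\langle b_i^l(\theta_0),x_i^l(\theta)\rangle.$$
The gradient $\nabla F_l(\theta_0)$ agrees with $\nabla R(\theta_0)$ in layers $1,\dots,l$ and vanishes elsewhere. By (21), $\langle\nabla F_l(\theta_0),\nabla R(\theta_0)\rangle\ge c$.

For $|\theta-\theta_0|\le1$, all features change by at most $C|\theta-\theta_0|$. Since $\phi'$ is bounded and Lipschitz, $|\phi'(u)-\phi'(v)|^2\le C|u-v|$. In each layer, Cauchy–Schwarz and (21) give
$$
|(D(\theta)-D(\theta_0))^\top b(\theta_0)|^2\le C\sqrt n\sum_\alpha|b_\alpha(\theta_0)|^2\,|z_\alpha(\theta)-z_\alpha(\theta_0)|\le C|\theta-\theta_0|.
$$
Induction along the backward pass shows that $\nabla R(\theta)$ and $\nabla F_l(\theta)$ differ from their initial values by at most $C|\theta-\theta_0|^{1/2}$.

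**Step 3: movement.** Let $t=k\eta\in[t_0,2t_0]$. By (12) and (14), all iterates and look-ahead points up to step $k$ are within $C\sqrt{t_0}$ of $\theta_0$. For small $t_0$ the residual cannot halve in this range, so rule (5) also uses the constant step $\eta$.

Step 2 gives $\theta_k-\theta_0=-t\nabla R(\theta_0)+O(t^{5/4})$, and then
$$F_l(\theta_k)-F_l(\theta_0)\le-ct+Ct^{5/4}\le-ct_0/2$$
for small $t_0$. On the other hand,
$$|F_l(\theta_k)-F_l(\theta_0)|\le C\max_i|x_i^l(\theta_k)-x_i^l(\theta_0)|.$$
This proves the claim. ∎

## Appendix F: Activations and Inputs Satisfying the Assumptions

**Several frequencies.** For nonzero amplitudes $c_j$ and frequencies $\omega_j$, the map
$$\phi(h)=(c_j\cos\omega_jh,\ c_j\sin\omega_jh)_j$$
is a Fourier activation. Here $\mu=\sum_jc_j^2$, $\nu=\sum_jc_j^2\omega_j^2$, and $\Omega$ is diagonal with entries $\omega_j^2$.

**Bias grids.** Let $\sigma(h)=\sum_{|k|\le N}c_ke^{\mathrm ik\omega h}$ be real and nonconstant, and let $q>2N$. Put
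$$\phi_j(h)=\sigma\big(h+2\pi j/(q\omega)\big),\qquad 0\le j<q.$$
Then $\phi(h)=\sum_kc_ke^{\mathrm ik\omega h}v_k$, where the vectors $v_k=(e^{2\pi\mathrm ijk/q})_j$ are orthogonal. Hence $|\phi|^2=q\sum_k|c_k|^2$ and $|\phi'|^2=q\omega^2\sum_kk^2|c_k|^2$. Moreover, $\phi''=-\Omega\phi$ for the real matrix $\Omega=q^{-1}\sum_kk^2\omega^2v_kv_k^*$.

Such a $\sigma$ can approximate tanh, SiLU or any other continuous activation on any compact interval. The resulting network is a multilayer perceptron with activation $\sigma$ in which groups of $q$ units share their incoming weights.

**Arbitrary distinct inputs.** Given distinct $\xi_1,\dots,\xi_m$, choose a vector $w$ such that the numbers $\langle w,\xi_i\rangle$ are distinct modulo $2\pi$. Almost every $w$ has this property. The embedding
$$\xi\mapsto m^{-1/2}\big(e^{\mathrm ik\langle w,\xi\rangle}\big)_{k=0}^{m-1}\in\mathbb C^m\cong\mathbb R^{2m}$$
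produces unit vectors. They are linearly independent by the Vandermonde determinant, so Assumption 4.1 holds.
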